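# The Dimension of Attainable States in Continuous Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

The manifold hypothesis in reinforcement learning (RL) holds that the states an agent attains lie near a manifold whose dimension is set by its actuators rather than by the nominal state dimension $d_s$. The existing theorem of this kind is local in time, deterministic, and tied to one class of networks. We determine the dimension for analytic control-affine environments over any fixed horizon, for all policies at once, with or without noise. At resolution $\varepsilon$, its worst-case logarithm is

$$(1+o(1))\min\Big\{\log d_s,\ 2\sqrt{\log\lambda\,\log(1/\varepsilon)}\Big\}.$$

Here $\lambda$ is the positive root of $\lambda^2=d_w\lambda+d_a+1$, for $d_a$ actions and $d_w$ noise channels. Thus a single manifold, of dimension smaller than every power of $1/\varepsilon$, serves all policies in every state dimension. The bound is attained by an explicit environment and by typical random ones. When every actuator carries exploration noise, the corresponding bound is attained there by every policy, however it was trained. As an application, we find the leading term of the double logarithm of the minimax number of episodes for deterministic RL in arbitrary state dimension.

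## 1 Introduction

RL agents learn to control systems with many state coordinates through comparatively few actuators. A common explanation is the *manifold hypothesis* (Fefferman et al., 2016): the data an agent sees lie near a low-dimensional subset of the state space. The hypothesis motivates representation learning methods from proto-value functions (Mahadevan & Maggioni, 2007) to bottleneck architectures (Todorov & Sabatelli, 2026).

Tiwari et al. (2025) connected this dimension to the number of actions $d_a$. They study linearised wide two-layer policies trained by policy gradient. Their theorem says that the states reached from a fixed state in a short time $\delta$ concentrate, up to $O(\delta^3)$, around a manifold of dimension at most $2d_a+1$. They name the limit $d_s\to\infty$ and stochastic transitions as open challenges, and suggest that the intrinsic dimension should govern the data efficiency of RL.

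We address the underlying question directly. *Over a whole episode, in a state space of any dimension, how many coordinates describe the attainable states to accuracy $\varepsilon$?* For deterministic environments the worst-case answer is

$$\exp\Big((1+o(1))\sqrt{2\log(d_a+1)\log(1/\varepsilon)}\Big),$$

and noise changes only the constant in the exponent.

The upper bound proves a global manifold hypothesis with no assumption on the policy or its training. The lower bound shows that no function of $d_a$ alone, and no power of $\log(1/\varepsilon)$, can replace this rate. It holds even if the manifold need only capture a small fraction of the attained states. Earlier entropy bounds for attainable sets in infinite dimension were polynomial in $1/\varepsilon$ (Shirikyan, 2008). We know of no previous sharp rate, with or without noise.

## 2 Background and Mathematical Preliminaries

### 2.1 Continuous-Time Reinforcement Learning

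An environment $\mathcal M$ has a fixed initial state $s_0\in\mathbb R^{d_s}$, a horizon $T$, $d_c$ *clean* channels and $d_w$ *noisy* channels, with $d_c+d_w\ge1$. Its state follows the Itô equation

$$ds_t=\sum_{i=0}^{d_c+d_w}V_i(s_t)\,dx^i_t,\qquad
dx^i_t=\begin{cases}dt,& i=0,\\ a^i_t\,dt,&1\le i\le d_c,\\ a^i_t\,dt+dw^i_t,& i>d_c,\end{cases}\tag{1}$$

where $w$ is a standard Brownian motion. We call $x$ the *signal*.

A *policy* is any progressively measurable action process with $|a^i_t|\le1$, on any filtered space carrying $w$. This includes feedback networks of any size, randomised and history-dependent policies, and the output of any training algorithm.

Let $\lambda>1$ be the positive root of

$$\lambda^2=d_w\lambda+d_c+1.$$

Three cases are of particular interest.

| Setting, with $d_a$ actions | Channels | Equation for $\lambda$ |
|---|---|---|
| Deterministic transitions | $d_c=d_a$, $d_w=0$ | $\lambda^2=d_a+1$ |
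| Stochastic transitions | $d_c=d_a$, no action on noisy channels | $\lambda^2=d_w\lambda+d_a+1$ |
| Exploration noise on every actuator | $d_c=0$, $d_w=d_a$ | $\lambda^2=d_a\lambda+1$ |

Our results hold whether or not the agent may act on the noisy channels.

### 2.2 Manifolds

A space-filling curve approximates every bounded set, so an approximate dimension must restrict the parameterisation. We adapt the stable manifold widths of Cohen et al. (2022). Unmarked norms are Euclidean, or operator norms for matrices.

**Definition 1.** The *dimension at resolution $\varepsilon$*, written $\dim_\varepsilon(\mathcal M)$, is the least $m$ for which there are 2-Lipschitz maps $\phi:\mathbb R^{d_s}\to\mathbb R^m$ and $\psi:\mathbb R^m\to\mathbb R^{d_s}$ such that

$$\mathbb E\|s_t-\psi(\phi(s_t))\|^2\le\varepsilon^2\quad\text{for every policy and every }t\le T.$$

Intuitively, $\phi$ is a chart, $\psi$ parameterises the manifold, and $m$ is the bottleneck of one stable autoencoder that serves all policies. In a deterministic environment it must reconstruct every reachable state to within $\varepsilon$.

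### 2.3 Words, Signatures, and Lie Brackets

We regard the indices $i$ in (1) as letters. A noisy letter has *weight* $|i|=1$ and every other letter has weight $|i|=2$, because over a time $\tau^2$ the increment of $x^i$ has size $\tau^{|i|}$. The weight $|u|$ of a word is the sum of the weights of its letters.

The number $W_k$ of words of weight $k$ satisfies $W_k=d_wW_{k-1}+(d_c+1)W_{k-2}$, with $W_0=1$ and $W_1=d_w$. Hence $W_k=(\lambda^{k+1}-\bar\lambda^{k+1})/(\lambda-\bar\lambda)$, where $\bar\lambda\in[-\lambda,0)$ is the other root. It follows that

$$W_k\le\lambda^k\ \text{ for all }k,\qquad W_k\ge\lambda^k/2\ \text{ for even }k.\tag{2}$$

Let $\mathbb T_k$ be the algebra of polynomials $A=\sum_uA^uX_u$ in noncommuting variables $X_i$, modulo words of weight greater than $k$. The norms $\|A\|_R=\sum_uR^{|u|}|A^u|$ are submultiplicative. The dilation $\delta_\tau$ multiplies $X_u$ by $\tau^{|u|}$.

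The *Itô signature* $S_I$ of the signal on $I=[t_0,t_1]$ is defined by

$$S_I^\emptyset=1,\qquad S_I^{ui}=\int_IS^u_{[t_0,t]}\,dx^i_t.$$

The *Stratonovich signature* is defined in the same way with Stratonovich integrals, and we write $Z$ for its value on $[0,T]$. Both satisfy Chen's identity, $S_{I\cup I'}=S_IS_{I'}$ for consecutive intervals.

Let $\mathbb L_k\subset\mathbb T_k$ be the weight-$k$ part of the free Lie algebra. It is spanned by the brackets $[X_{i_1},[X_{i_2},\dots,X_{i_l}]]$ of weight $k$. Its dimension is the number of rotation classes of words of weight $k$ that are not proper powers (Reutenauer, 1993). There are at most $\sum_{l\le k/2}W_l$ proper powers of weight $k$, so (2) gives

$$\dim\mathbb L_k\ge\lambda^k/(4k)\quad\text{for large even }k.\tag{3}$$

## 3 Model for High-Dimensional Environments

### 3.1 Analytic Environments

We use a smoothness condition whose constants do not refer to $d_s$.

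**Assumption 1.** There is a set $\mathcal S\subset\mathbb R^{d_s}$ that almost surely contains the trajectory of every policy. Each $V_i$ is holomorphic on $U_\rho=\{z\in\mathbb C^{d_s}:\operatorname{dist}(z,\mathcal S)<\rho\}$, is real at real points, and satisfies $\|V_i\|\le M$ there.

Throughout, $C$ denotes a positive constant that may change from line to line. Unless stated otherwise it depends only on $d_c,d_w,M,\rho,T$. It never depends on $d_s$.

### 3.2 Free and Random Environments

Given matrices $A_i$ and a unit vector $s_0$, let

$$dy_t=\sum_iA_iy_t\circ dx^i_t,\qquad y_0=s_0,\qquad s_t=y_t/\|y_t\|.\tag{4}$$

Put $\tilde V_i(s)=A_is-(s^\top A_is)s$. Then $s_t$ solves (1) on the unit sphere, with $V_i=\tilde V_i$ for $i\ne0$ and $V_0=\tilde V_0+\frac12\sum_{i>d_c}D\tilde V_i[\tilde V_i]$.

These polynomials are bounded on $U_\rho$ in terms of $\max_i\|A_i\|$, $\rho$ and $d_w$ alone, and the bound tends to zero with $\max_i\|A_i\|$. We fix $\kappa\in(0,1]$, independent of $d_s$, such that Assumption 1 holds whenever all $\|A_i\|\le3\kappa$. In that case Grönwall's inequality also gives $\mathbb E\|y_t\|^2\le C$ for $t\le T$.

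**The free environment.** List the words by nondecreasing weight and use the first $d_s$ of them as an orthonormal basis. Let $s_0=X_\emptyset$. Set $A_iX_u=\kappa^{|i|}X_{ui}$ if $ui$ is in the list, and $A_iX_u=0$ otherwise. Then $y_T$ consists of the first $d_s$ coordinates of $\delta_\kappa Z$.

**The random environment.** Let $s_0$ be any unit vector and $A_i=\kappa^{|i|}G_i$, where the $G_i$ are independent matrices with i.i.d. $\mathrm{Normal}(0,1/d_s)$ entries. All $\|G_i\|\le3$ with probability tending to one as $d_s\to\infty$.

A *random-action policy* divides $[0,T]$ into finitely many deterministic intervals. On each interval it holds independent actions, uniform on $[-1,1]$, on the clean channels. It takes zero action on the noisy channels.

## 4 Main Result: Globally Attainable States

Fix $d_c,d_w$ and $M,\rho,T>0$. For $0<\varepsilon<1$, define

$$\Lambda(\varepsilon)=2\sqrt{\log\lambda\,\log(1/\varepsilon)},\qquad\mu=\min\{\log d_s,\ \Lambda(\varepsilon)\}.$$

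**Theorem 1.** *Let $D(\varepsilon,d_s)$ be the largest value of $\dim_\varepsilon(\mathcal M)$ among environments of state dimension $d_s$ that satisfy Assumption 1. Whenever $\mu\ge C$,*

$$\mu-C\sqrt\mu\ \le\ \log D(\varepsilon,d_s)\ \le\ \mu+C\log\mu.$$

Intuitively, there is a critical resolution at $\log(1/\varepsilon)\approx(\log d_s)^2/(4\log\lambda)$. At coarser resolutions the actuators and the noise determine the dimension. At finer ones the attainable states can require $d_s^{1-o(1)}$ coordinates.

Each half of Theorem 1 holds in a stronger form.

**Theorem 2 (upper bound).** *Under Assumption 1, let $\ell=\log(1/\varepsilon)+C(1+T)$. There is a finite set $\mathcal C\subset\mathbb R^{d_s}$ such that $\mathbb E\operatorname{dist}(s_t,\mathcal C)^2\le\varepsilon^2$ for every policy and every $t\le T$, and*

$$\max\{\log|\mathcal C|,\ \dim_\varepsilon(\mathcal M)\}\le C\ell^6\exp\big(2\sqrt{\ell\log\lambda}\big).$$

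*Here $C$ does not depend on $T$.*

For the lower bound, let $m=\lfloor\exp(\mu-C\sqrt\mu)\rfloor$ with $C$ sufficiently large. Call $\mathcal N\subset\mathbb R^{d_s}$ *small* if it has at most $e^m$ points, or if it is the image of the unit ball of $\mathbb R^m$ under a map with Lipschitz constant at most $\exp(e^{\sqrt\mu})$.

**Theorem 3 (lower bound).** *Suppose $\mu\ge C$. The inequality*

$$\sup_{\mathcal N\text{ small}}\Pr\big(\operatorname{dist}(s_T,\mathcal N)\le\varepsilon\big)\le Ce^{-\sqrt\mu/C}$$

*holds in each of the following cases:*

1. *in the free environment, under a suitable random-action policy;*
2. *in the random environment under the same policy, with probability tending to one over the matrices as $d_s\to\infty$ with $\varepsilon$ fixed;*
3. *when $d_c=0$, in both of these settings under every policy.*

Part 3 says that in these environments, while exploration noise remains on the actuators, no training procedure can change the leading term of the logarithm of the dimension.

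The deterministic lower bound in Theorem 1 also holds if we restrict to two-layer GeLU feedback policies with clipped outputs. In the free environment, time is a continuous function of the state, since the coordinates of $s_t$ on $X_0$ and $X_\emptyset$ have ratio $\kappa^2t$. By universal approximation, such networks reproduce any open-loop control in $L^1$. The states they reach are therefore dense in the reachable set. This does not conflict with Tiwari et al. (2025), whose horizon shrinks together with the resolution.

The proofs are in Appendices A–E. They have four steps.

1. We expand the state in the signature of the signal, with bounds independent of $d_s$ (Appendix A).
2. We encode the signature at all dyadic time scales, keeping fewer words at finer scales. The gains from the scales multiply. About $\lambda^k$ numbers then give accuracy $\lambda^{-k^2/4}$ (Appendix B).
3. We differentiate the signature along a formal path that traverses a tree. This path runs backwards in time, so no policy can follow it. It nevertheless shows that a Jacobian minor of size about $\lambda^k$ contains a suitable monomial (Appendix C).
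4. The coefficients of this minor are rational with controlled denominators. Jensen's formula converts the monomial into a lower bound on the Jacobian at a typical *admissible* signal. The signature therefore cannot concentrate at scales slightly below $\lambda^{-k^2/4}$ (Appendix D).

## 5 Reinforcement Learning in Arbitrary State Dimension

We now show that the same quantity governs data efficiency. Consider deterministic environments with $d_a=d_c$ actions and return $\int_0^Tf_r(s_t)\,dt$, where $f_r:\mathbb R^{d_s}\to\mathbb R$ is 1-Lipschitz. The learner knows $d_s,d_a,M,\rho,T$, but neither the vector fields nor the reward. In each episode it runs a policy and observes the state and reward trajectories.

Let $N^*(\varepsilon)$ be the least number of episodes with which some learner finds an $\varepsilon$-optimal policy with probability at least $2/3$, in every such environment satisfying Assumption 1 and for every $d_s$.

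**Theorem 4.** *As $\varepsilon\to0$,*

$$\log\log N^*(\varepsilon)=(1+o(1))\sqrt{2\log(d_a+1)\log(1/\varepsilon)}.$$

Intuitively, the familiar cost $(1/\varepsilon)^{O(d_s)}$ of learning a Lipschitz problem remains, with $d_s$ replaced by the dimension in Theorem 1. No learner improves on this at leading order. The proof is in Appendix F.

## 6 Discussion

Low-dimensional structure in continuous RL follows from analytic dynamics and a bounded number of input channels. Its dimension grows with the resolution at a rate set by the number of words, or equivalently Lie brackets, that the channels generate. A dimension estimated from sampled trajectories should therefore be reported together with its scale.

The results have limits. They are asymptotic, and we make no numerical prediction for benchmark tasks. Assumption 1 excludes hard contacts, the initial state is fixed, and the number of noise channels does not grow with $d_s$. Environments with more structure, such as linear ones, can have much smaller dimension. Theorem 4 covers only deterministic transitions and does not address computation. Related work is discussed in Appendix G.

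# Appendix

## A Dimension-Free Itô–Taylor Series

Constants in Appendices A, B and E.1 do not depend on $T$. To treat an arbitrary time $t^*\le T$, we stop the signal and the state at $t^*$. The stopped signal still satisfies $d\langle x^i\rangle=dx^0$ for noisy $i$, and the estimates below hold for it unchanged. It therefore suffices to approximate the final state.

**Lemma A.1.** *Let $I=[t_0,t_0+\tau^2]$ with $\tau\le1$, let $r\ge2$, and let $F$ be a progressively measurable vector-valued process. The iterated integral over $I$ along a word $u$, with innermost integrand $F$, has $L^r$ norm at most*

$$(2\sqrt r\,\tau)^{|u|}\sup_{t\in I}\|F_t\|_{L^r}.$$

*Proof.* Itô's formula for $\|\cdot\|^r$ and Hölder's inequality give the standard bound

$$\Big\|\int F\,dw^i\Big\|_{L^r}^2\le(r-1)\int\|F_t\|_{L^r}^2\,dt$$

in any dimension. So integration against a noisy letter multiplies $\sup_t\|F_t\|_{L^r}$ by at most $\tau^2+\sqrt r\tau\le2\sqrt r\tau$. Any other letter multiplies it by at most $\tau^2$. Now iterate. ∎

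Define $L_if=Df[V_i]$ for $i\ne0$, and

$$L_0f=Df[V_0]+\tfrac12\sum_{i>d_c}D^2f[V_i,V_i].$$

Itô's formula then reads $df(s_t)=\sum_iL_if(s_t)\,dx^i_t$. Put $F_\emptyset(s)=s$ and $F_{iu}=L_iF_u$, so that $F_i=V_i$.

**Lemma A.2.** *There is $C_0\ge1$ such that, for every nonempty word $u$, the restriction of $F_u$ to $\mathcal S$ extends to a map on $\mathbb R^{d_s}$ whose supremum norm and Lipschitz constant are at most $(C_0|u|)^{|u|}$.*

*Proof.* Suppose $\|f\|\le b$ on $U_r$, with $r\le\rho$. Cauchy's estimates on complex lines give $\|Df[V_i]\|\le bM/h$ and $\|D^2f[V_i,V_i]\|\le2bM^2/h^2$ on $U_{r-h}$. Start from $\|V_i\|\le M$ and take $h=\rho/(2|u|)$ at each step. This gives $\|F_u\|\le(C|u|)^{|u|}$ on $U_{\rho/2}$.

For two points of $\mathcal S$ at distance at least $\rho/4$, this bound implies the Lipschitz estimate. For closer points, apply Cauchy's estimate along the segment joining them. Finally, extend by Kirszbraun's theorem and project onto the ball of radius $(C_0|u|)^{|u|}$. ∎

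Fix $K\ge16$ and $R_0=C_0K$. Using these extensions, define for $A\in\mathbb T_K$

$$\Phi(s,A)=s+\sum_{1\le|u|\le K}A^uF_u(s).$$

**Lemma A.3.** *Let $I=[t_0,t_1]$ have length $\tau^2$, where*

$$\tau\le1/(8\lambda R_0\sqrt K).\tag{5}$$

*Let $z,z'$ be square-integrable and measurable at time $t_0$. Then:*

1. $\|s_{t_1}-\Phi(s_{t_0},S_I)\|_{L^2}\le2^{-K}$;
2. $\|\Phi(z,S_I)-\Phi(z',S_I)\|_{L^2}\le(1+C\tau^2)\|z-z'\|_{L^2}$;
3. $\|\Phi(s,A)-\Phi(s,A')\|\le\|A-A'\|_{R_0}$ *for all $s,A,A'$.*

*Proof.* Let $c=2\sqrt2\lambda C_0$. By (5), $cl\tau\le1/8$ for $l\le K+2$.

For part 1, apply Itô's formula repeatedly, expanding each innermost integrand $F_u(s_t)$ as long as $|u|\le K$. What remains is a sum of iterated integrals along distinct words of weight $K+1$ or $K+2$, with innermost integrands $F_u(s_t)$. By (2) and Lemmas A.1 and A.2, its norm is at most $\sum_{l=K+1}^{K+2}(cl\tau)^l\le2^{-K}$.

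For part 2, write the difference as $(z-z')+E_1+E_2$, where $E_1$ collects the Brownian parts of the terms of weight one. Then $E_1$ is orthogonal to $z-z'$ in $L^2$, and $\|E_1\|_{L^2}\le C\tau\|z-z'\|_{L^2}$. Moreover,

$$\|E_2\|_{L^2}\le\Big(C\tau^2+\sum_{l=2}^K(cl\tau)^l\Big)\|z-z'\|_{L^2}\le C\tau^2\|z-z'\|_{L^2},$$

because $(cl\tau)^l\le(c\tau)^2l^28^{2-l}$. Together these give part 2.

Part 3 follows from $\|F_u\|\le R_0^{|u|}$. ∎

## B Encoding the Signature Across Scales

Fix a large integer $k$ and set

$$\eta=\lambda^{-k^2/4},\quad K=\lceil k^2\log\lambda\rceil,\quad\theta=\frac{\log2}{\log\lambda},\quad J=\lfloor k/\theta\rfloor.$$

For $0\le j\le J$, let $k_j=\lfloor k-j\theta\rfloor$ and $R_j=2^{j/2}R_0$. Note that $2^j\lambda^{k_j}\le\lambda^k$.

Consider families $(A_I)$ in $\mathbb T_K$ indexed by the dyadic subintervals, of depth at most $J$, of a given interval. Call a family *good* if:

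- $A_I=A_{I'}A_{I''}$ whenever $I'$ and $I''$ are the first and second halves of $I$;
- $\|A_I\|_{R_j}\le2$ whenever $I$ has depth $j$.

The *root* of the family is its element at depth zero.

**Lemma B.1.** *There is a set $\mathcal D\subset\mathbb T_K$ with $\log|\mathcal D|\le Ck^3\lambda^k$ such that the root of every good family is within $e^{Ck}\eta$ of $\mathcal D$ in $\|\cdot\|_{R_0}$.*

*Proof.* For each $I$ of depth $j$ and each word with $|u|\le k_j$, record $R_j^{|u|}A_I^u\in[-2,2]$ to precision $\eta/\dim\mathbb T_k$. We record at most $C\sum_j2^j\lambda^{k_j}\le Ck\lambda^k$ numbers, with at most $Ck^2$ bits each. For every record that occurs, put the root of one good family with that record into $\mathcal D$.

Let $A$ and $A'$ be good families with the same record. Let $\Delta_j$ be the maximum of $\|A_I-A'_I\|_{R_j}$ at depth $j$, so that $\Delta_J\le4$. At depth $j\ge1$, separating the words of weight at most $k_j$ from the rest gives

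$$\|A_I-A'_I\|_{R_{j-1}}\le\eta+2^{-(k_j+1)/2}\Delta_j.$$

The product rule and submultiplicativity then give

$$\Delta_{j-1}\le4\big(\eta+2^{-(k_j+1)/2}\Delta_j\big).$$

Therefore $\Delta_0\le4^{J+1}\big(\eta+2^{-\frac12\sum_{j=1}^J(k_j+1)}\big)$. Finally,

$$\sum_{j=1}^J(k_j+1)\ge\int_1^{k/\theta}(k-t\theta)\,dt\ge\frac{k^2}{2\theta}-k,$$

and $2^{-k^2/(4\theta)}=\eta$. Hence $\Delta_0\le e^{Ck}\eta$. ∎

**Lemma B.2.** *Under (5), there is a random element $\hat S_I\in\mathcal D\cup\{1\}$, measurable at the end of $I$, such that $\|S_I-\hat S_I\|_{R_0}$ has $L^2$ norm at most $e^{Ck}\eta$.*

*Proof.* Let $I'$ be a subinterval of depth $j$. By Lemma A.1 with $r=K$, the $L^K$ norm of $\|S_{I'}-1\|_{R_j}$ is at most

$$\sum_{l\ge1}\big(2\lambda\sqrt K\,R_j\,2^{-j/2}\tau\big)^l\le\sum_{l\ge1}4^{-l}=\tfrac13.$$

By Markov's inequality and Chen's identity, the signatures of the subintervals form a good family outside an event of probability at most $2^{J+1}3^{-K}$.

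If the family is good, choose $\hat S_I$ by Lemma B.1. Otherwise put $\hat S_I=1$. By Hölder's inequality, the exceptional event contributes at most $(2^{J+1}3^{-K})^{1/4}\le e^{Ck}\eta$ to the $L^2$ norm. ∎

## C A Monomial in the Jacobian

Let $n$ be large and even, and put $k=n^2$ and $N=\dim\mathbb L_k$. Let $\mathcal B$ be the set of words of weight at most $n+1$, including the empty word. Its size $B$ satisfies $\log B\le n\log\lambda+C$.

Take the rooted tree of depth $n$ in which the children of each internal vertex are labelled by $\mathcal B$. A depth-first traversal produces an ordered list of *slots*. Each slot $e$ has a level $j(e)$ and a formal increment depending on a parameter $q$:

- Descending to a vertex of depth $j$ labelled $i_1\dots i_l$ creates $l$ slots of level $j$, with increments $q^{j|i_1|}X_{i_1},\dots,q^{j|i_l|}X_{i_l}$.
- Returning from that vertex creates $l$ slots of level $j$, with the negatives of these increments in reverse order.
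- Visiting a leaf creates one *leaf slot*, of level $n$, with increment zero.

There are at most $4nB^j$ slots of level $j$. Define the polynomial map

$$P(\xi)=\prod_e\exp\Big(\sum_i\xi_{e,i}X_i\Big)\in\mathbb T_k.$$

Let $\xi^*(q)$ be the point given by the formal increments. Each coordinate $\xi^*_{e,i}(q)$ is either $0$ or $\pm q^{j(e)|i|}$.

**Lemma C.1.** *There are a set $\mathcal U$ of $N$ words of weight $k$, and a set $\mathcal Y$ of $N$ pairs $(e,i)$ with $e$ a leaf slot and $i\ne0$, such that*

$$Q(\xi)=\det\big(\partial P^u/\partial\xi_{e,i}\big)_{u\in\mathcal U,\ (e,i)\in\mathcal Y}$$

*has the following properties. The polynomial $(k!)^NQ$ has integer coefficients, and $Q$ contains a monomial $\xi^\alpha$ with*

$$\sum_{e,i}j(e)\,|i|\,\alpha_{e,i}\le Nn(n+1)^2/2.$$

*Proof.* The coefficients of $P^u$ are sums of terms $1/\prod_el_e!$ with $\sum_el_e\le k$. So $k!P^u$ has integer coefficients, which proves the first claim for any $\mathcal U$ and $\mathcal Y$.

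At $\xi^*(q)$, every completed excursion in the tree has product $1$. The product of the factors before a leaf slot $e$ is therefore the product $g_e$ of the descending factors on the path to that leaf. The product of the factors after it is $g_e^{-1}$. Hence

$$\frac{\partial P}{\partial\xi_{e,i}}(\xi^*(q))=g_eX_ig_e^{-1}.\tag{6}$$

Write $\mathrm{ad}_i=[X_i,\cdot\,]$, so that conjugation by $\exp(tX_i)$ is $\exp(t\,\mathrm{ad}_i)$. The space $\mathbb L_k$ is spanned by the brackets $\mathrm{ad}_{i_1}\cdots\mathrm{ad}_{i_l}X_i$ of weight $k$. By antisymmetry of the innermost bracket we may require $i\ne0$.

Fix such a bracket. Cut $i_1\dots i_l$ greedily into $n$ consecutive blocks, possibly empty, each of weight at most $n+1$. Let $j_r$ be the index of the block containing $i_r$. In $\mathbb T_k$ we have

$$\prod_{r=1}^l\Big(\exp\big(q^{j_r|i_r|}\mathrm{ad}_{i_r}\big)-1\Big)X_i=q^{\nu}\,\mathrm{ad}_{i_1}\cdots\mathrm{ad}_{i_l}X_i,\tag{7}$$

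because all other terms have weight greater than $k$. Here $\nu=\sum_rj_r|i_r|\le n(n+1)^2/2$.

Expand the left side of (7) by choosing the exponential or $-1$ in each factor. Each choice selects a subword of every block. These subwords belong to $\mathcal B$, so together they label a leaf. Thus (7) is a linear combination of the vectors (6), with integer coefficients independent of $q$.

Choose $N$ such brackets forming a basis of $\mathbb L_k$, with exponents $\nu_1,\dots,\nu_N$. Choose $N$ coordinates $\mathcal U$ on which they remain independent. Let $\mathbf J$ be the Jacobian with rows $\mathcal U$ and with all columns $(e,i)$ for which $e$ is a leaf slot and $i\ne0$. We have shown that

$$\mathbf J(\xi^*(q))\,\mathbf C=\mathbf B\operatorname{diag}(q^{\nu_1},\dots,q^{\nu_N})$$

for constant matrices $\mathbf C$ and $\mathbf B$, with $\mathbf B$ invertible.

By the Cauchy–Binet formula, some $N\times N$ minor $Q$ of $\mathbf J$ is such that $Q(\xi^*(q))$ has a nonzero coefficient at $q^{\nu_1+\dots+\nu_N}$. Only monomials with $\sum j(e)|i|\alpha_{e,i}=\nu_1+\dots+\nu_N$ contribute to that coefficient, so $Q$ contains one of them. ∎

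## D Anti-Concentration of the Signature

The *Newton polytope* of a polynomial is the convex hull of the exponents of its monomials. The next lemma is a consequence of the classical face inequality for Mahler measure (Smyth, 1981).

**Lemma D.1.** *Let $f=\sum_\alpha c_\alpha z^\alpha$ be a homogeneous polynomial, and let $\alpha$ be a vertex of its Newton polytope. Let $\varphi_l$ be independent uniform angles. Let $r_l>0$ be random radii, independent of the angles, with $\mathbb E|\log r_l|<\infty$. Then*

$$\mathbb E\log\big|f\big((r_l\cos\varphi_l)_l\big)\big|\ge\log|c_\alpha|+\sum_l\alpha_l\,\mathbb E\log(r_l/2).$$

*Proof.* For a Laurent polynomial $g$, let $\mathfrak m(g)$ be the mean of $\log|g|$ on the unit torus. For an integer vector $\omega$, let $g^\omega$ be the sum of the terms of $g$ whose exponents maximise the inner product with $\omega$.

Apply Jensen's formula to $t\mapsto g((t^{\omega_l}z_l)_l)$. The mean of its log-modulus on $|t|=1$ is at least $\log|g^\omega(z)|$. Averaging over $z$ gives $\mathfrak m(g)\ge\mathfrak m(g^\omega)$.

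Now condition on the radii and take $g(z)=f((r_l(z_l+z_l^{-1})/2)_l)$. For $\omega=(1,\dots,1)$, homogeneity gives $g^\omega(z)=f((r_lz_l/2)_l)$. Apply the inequality once more, with an $\omega$ that is maximised only at $\alpha$. Then average over the radii. ∎

A standard Gaussian has the form $r\cos\varphi$, being a coordinate of a planar Gaussian. So does a uniform variable on $[-1,1]$, being a coordinate of a uniform point on the two-sphere. In both cases $\mathbb E|\log r|$ is a finite absolute constant.

We also use Theorem 8 of Carbery & Wright (2001). For a nonzero real polynomial $f$ of degree at most $d$ and a log-concave probability measure in any dimension, it gives

$$\Pr(|f|\le b)\le\frac{C\,b^{1/d}}{\mathbb E|f|^{1/d}}\le C\,b^{1/d}\exp\Big(-\frac1d\,\mathbb E\log|f|\Big),\tag{8}$$

with $C$ absolute. The second inequality is Jensen's.

Write $Z^{[k]}$ for the weight-$k$ component of $Z$.

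**Proposition D.2.** *With $n,k,N$ as in Appendix C, there are a random-action policy and a radius $\varepsilon_k\ge\exp(-\frac14k^2\log\lambda-Cn^3)$ such that*

$$\Pr\big(\operatorname{dist}(Z^{[k]},\mathcal C)\le\varepsilon_k\big)\le Ce^{-n}\quad\text{whenever }|\mathcal C|\le e^N.$$

*Proof.* **Step 1: a polynomial model.** Give slot $e$ the duration $\tau_e^2$ and use the random-action policy on these intervals. By Brownian scaling and Chen's identity, its signature has the law of

$$Z(\tau)=\prod_e\delta_{\tau_e}Y_e.$$

Here the $Y_e$ are independent signatures over unit time. In $Y_e$, a clean channel $i$ has the constant uniform action $\chi_{e,i}$, and a noisy channel $i$ is a Brownian motion with endpoint $\chi_{e,i}$. Negative values of $\tau_e$ are allowed, since the sign only reflects the noise on that slot.

Let $Z_p$ be obtained by replacing each Brownian motion by its linear interpolation on $p$ equal steps. The increments are $\chi_{e,i}/p$ plus linear forms in a standard Gaussian vector $\zeta$ independent of $\chi$.

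For $|u|=k$, the coordinate $Z_p^u$ is a polynomial in $(\tau,\chi,\zeta)$. It is homogeneous of degree $k$ in $\tau$. It is also homogeneous in $(\chi,\zeta)$, of degree equal to the number of nonzero letters of $u$. At $\zeta=0$ it equals $P^u(\xi)$, where

$$\xi_{e,0}=\tau_e^2,\qquad\xi_{e,i}=\tau_e^{|i|}\chi_{e,i}\quad(i\ne0).\tag{9}$$

Consequently

$$Q_p=\det\big(\partial Z_p^u/\partial\chi_{e,i}\big)_{u\in\mathcal U,\ (e,i)\in\mathcal Y}$$

is homogeneous of degree $kN$ in $\tau$, and homogeneous of degree at most $kN$ in $(\chi,\zeta)$. Moreover,

$$Q_p|_{\zeta=0}=Q(\xi)\prod_{(e,i)\in\mathcal Y}\tau_e^{|i|}.$$

**Step 2: the mean of the log-determinant.** The substitution (9) sends distinct monomials to distinct monomials. By Lemma C.1, $Q_p|_{\zeta=0}$ therefore contains a monomial $\tau^\beta\chi^\alpha$ with

$$\sum_ej(e)\beta_e\le N\big(n(n+1)^2/2+2n\big).\tag{10}$$

The left side is linear in the exponent, so we can choose this monomial at a vertex of the Newton polytope. Its coefficient has modulus at least $(k!)^{-N}$. It is also a vertex for $Q_p$, because the exponents of degree zero in $\zeta$ form a face.

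Now choose the durations at random, by

$$\tau_e=\frac{\sqrt T}{2n}\,B^{-j(e)/2}\cos\varphi_e$$

with independent uniform angles. Since there are at most $4nB^j$ slots of level $j$, we always have $\sum_e\tau_e^2\le T$. Lemma D.1 and (10) give

$$\mathbb E\log|Q_p|\ge-N\log k!-\frac{\log B}2\sum_ej(e)\beta_e-CkN\log n\ge-NH,$$

where $H=\frac14k^2\log\lambda+Cn^3$ does not depend on $p$. Put

$$\varepsilon_k=e^{-H-n^3}/(4e^2k).$$

By the Wong–Zakai theorem (Friz & Victoir, 2010), the interpolated signature on each slot converges to $Y_e$ in probability. There are finitely many slots and $\tau$ ranges over a compact set. We can thus fix $p$ so that, for every such $\tau$,

$$\Pr\big(\|Z_p^{[k]}-Z^{[k]}(\tau)\|>\varepsilon_k\big)\le e^{-n}.\tag{11}$$

We then fix a value of $\tau$ for which $\mathbb E_{\chi,\zeta}\log|Q_p|\ge-NH$.

**Step 3: change of variables.** The law of $(\chi,\zeta)$ is log-concave. Apply (8) with $d=kN$ and $b=e^{-N(H+n^3)}$. Since $n^3/k=n$, this gives

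$$\Pr(|Q_p|\le b)\le Ce^{-n}.\tag{12}$$

Condition on all variables except the $N$ variables $\chi_{e,i}$ with $(e,i)\in\mathcal Y$. Their joint density is at most one. The map from them to $(Z_p^u)_{u\in\mathcal U}$ is polynomial of degree at most $k$, with Jacobian determinant $Q_p$. By Bézout's theorem, each point has at most $k^N$ preimages at which $Q_p\ne0$. The area formula gives, for every Borel set $E\subset\mathbb R^N$,

$$\Pr\big((Z_p^u)_{u\in\mathcal U}\in E,\ |Q_p|>b\big)\le k^N\operatorname{vol}(E)/b.$$

Let $E$ be the union of the cubes of side $4\varepsilon_k$ centred at the projections of the points of $\mathcal C$. The right side is then at most $(4ek\varepsilon_ke^{H+n^3})^N=e^{-N}$. Together with (11) and (12), this proves the claim for $Z(\tau)$.

Finally, multiply all $\tau_e$ by a common factor of at least one, so that the durations sum to $T$. This multiplies $Z^{[k]}(\tau)$ by a factor of at least one, which preserves the claim. ∎

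## E Proof of Main Result

### E.1 Proof of Theorem 2

Use the parameters of Appendix B. Divide $[0,T]$ into

$$n_0=\lceil64\lambda^2R_0^2KT\rceil\le C(1+T)k^6$$

equal intervals $I_1,\dots,I_{n_0}$, so that (5) holds. Define $\hat s_0=s_0$ and $\hat s_l=\Phi(\hat s_{l-1},\hat S_{I_l})$.

The final point $\hat s_{n_0}$ lies in a set $\mathcal C$ of at most $(|\mathcal D|+1)^{n_0}$ points. This set depends on neither the policy nor $t^*$, and

$$\log|\mathcal C|\le C(1+T)k^9\lambda^k.$$

Let $E_l$ be the $L^2$ distance between $\hat s_l$ and the true state at the end of $I_l$. Lemmas A.3 and B.2, with $2^{-K}\le\eta$, give

$$E_l\le(1+CT/n_0)E_{l-1}+e^{Ck}\eta.$$

Hence $E_{n_0}\le e^{C(1+T)+Ck}\lambda^{-k^2/4}$.

Take $k=\lceil2\sqrt{\ell/\log\lambda}\rceil+C'$ for a large integer constant $C'$. Then $\frac14k^2\log\lambda\ge\ell+\frac14C'k\log\lambda$. With the constant in $\ell$ large enough, we obtain $E_{n_0}\le\varepsilon/3$ and the stated bound on $\log|\mathcal C|$.

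To pass to a manifold we follow Cohen et al. (2022). The Johnson–Lindenstrauss lemma gives a 1-Lipschitz map $\phi:\mathcal C\to\mathbb R^m$ with a 2-Lipschitz inverse $\psi$, where $m\le C\log(1+|\mathcal C|)$. Extend both maps by Kirszbraun's theorem. Since $\psi\circ\phi$ fixes $\mathcal C$, we have $\|s-\psi(\phi(s))\|\le3\operatorname{dist}(s,\mathcal C)$ for every $s$. Thus $\dim_\varepsilon(\mathcal M)\le m$. ∎

### E.2 Proof of Theorem 3

Use the policy of Proposition D.2, and regard $Z$ as an element of $\mathbb T_k$.

**Reading the signature from the state.** In the free environment with $d_s\ge\dim\mathbb T_k$, let $\Pi$ be the coordinate projection onto $\mathbb T_k$. Then $\Pi y_T=\delta_\kappa Z$.

In the random environment, define $v_\emptyset=s_0$ and $v_{ui}=G_iv_u$. As $d_s\to\infty$, any fixed finite collection of the $v_u$ becomes orthonormal in probability. To see this, reveal them in order of word length. When $v_{ui}$ is revealed, $v_u$ is by induction asymptotically a unit vector orthogonal to the vectors on which $G_i$ has already been evaluated. On the orthogonal complement of those vectors, $G_i$ is conditionally a fresh Gaussian matrix. So $v_{ui}$ differs by $o(1)$ from a fresh $\mathrm{Normal}(0,I/d_s)$ vector, which completes the induction.

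In this case put $(\Pi y)^u=\langle y,v_u\rangle$ for $|u|\le k$. The solution of (4) is $y_T=\sum_u\kappa^{|u|}Z^uv_u$, summed over all words. When all $\|G_i\|\le3$, this series is dominated by $\sum_u3^{|u|}|Z^u|$. That sum is almost surely finite by the factorial decay of signatures (Lyons, 1998), and its law does not depend on $d_s$. It follows that $\|\Pi\|\to1$ and $\Pi y_T\to\delta_\kappa Z$ in probability.

In both environments define

$$\Theta(s)=\Pi s/(\Pi s)^\emptyset\quad\text{on}\quad\mathcal S'=\{s:\|s\|=1,\ (\Pi s)^\emptyset\ge e^{-n}/2\}.$$

When $\|\Pi\|\le2$, this map is $20e^{2n}$-Lipschitz. Since $\mathbb E\|y_T\|^2\le C$, outside an event of probability $Ce^{-n}$ we have

$$s_T\in\mathcal S'\quad\text{and}\quad\|\Theta(s_T)-\delta_\kappa Z\|\le\kappa^k\varepsilon_k/2.$$

In the random environment, Markov's inequality shows that this holds conditionally on the matrices, for a set of matrices whose probability tends to one.

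Let $r_k=\kappa^k\varepsilon_k/(80e^{2n})$. The map $\Theta$ sends the intersection of $\mathcal S'$ with a ball of radius $r_k$ into a ball of radius $\kappa^k\varepsilon_k/2$. Proposition D.2 therefore gives

$$\Pr\big(\operatorname{dist}(s_T,\mathcal C)\le r_k\big)\le Ce^{-n}\quad\text{whenever }|\mathcal C|\le e^N.\tag{13}$$

Note that $\log(1/r_k)\le\frac14k^2\log\lambda+Ck^{3/2}$.

**Choice of $k$.** Let $n$ be the largest even integer with $n^2\log\lambda\le\mu-C_1\sqrt\mu$, where $C_1$ is a large constant. For large $\mu$ we have $\dim\mathbb T_k\le e^\mu\le d_s$ and

$$\log(2/r_k)\le\mu^2/(4\log\lambda)\le\log(1/\varepsilon).$$

Thus $\varepsilon\le r_k/2$. By (3) we also have $N\ge\exp(\mu-C_2\sqrt\mu)$ for a constant $C_2$.

The image of the unit ball of $\mathbb R^m$ under an $L$-Lipschitz map is covered by $(1+4L/r_k)^m$ balls of radius $r_k/2$. Every small set is therefore covered by $\exp(m(e^{\sqrt\mu}+Ck^2))$ such balls. This number is at most $e^N$ if the constant in the definition of $m$ is large enough. Parts 1 and 2 now follow from (13).

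**Every policy.** If $d_c=0$, the policy used above is the zero policy. For any other policy, Girsanov's theorem gives a measure $\mathbb Q$ under which the noisy signal is a Brownian motion. Since $|a^i_t|\le1$, we have $\mathbb E_{\mathbb Q}(d\mathbb P/d\mathbb Q)^2\le e^{d_wT}$. Under $\mathbb Q$ the state has the law it has under the zero policy. By the Cauchy–Schwarz inequality,

$$\mathbb P(s_T\in E)\le e^{d_wT/2}\,\mathbb Q(s_T\in E)^{1/2}$$

for every Borel set $E$. This proves part 3. ∎

### E.3 Proof of Theorem 1

The upper bound follows from Theorem 2 and the trivial bound $\dim_\varepsilon\le d_s$.

For the lower bound, let $\phi,\psi$ be as in Definition 1 for the free environment, with bottleneck $m'$. The set $\phi(\mathcal S)$ lies in a ball of radius 2. So $\psi(\phi(\mathcal S))$ lies in a 4-Lipschitz image $\mathcal N$ of the unit ball of $\mathbb R^{m'}$. By Markov's inequality, $\operatorname{dist}(s_T,\mathcal N)\le2\varepsilon$ with probability at least $3/4$ under every policy.

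Apply Theorem 3 at resolution $2\varepsilon$, which changes $\mu$ by at most a constant. It shows that $\mathcal N$ is not small. Hence $m'\ge\exp(\mu-C\sqrt\mu)$. ∎

## F Proof of the Sample Complexity Result

Here $d_w=0$, so $\Lambda(\varepsilon)=\sqrt{2\log(d_a+1)\log(1/\varepsilon)}$.

**Upper bound.** We use an explore-or-exploit argument in the style of Kakade et al. (2003). The learner keeps a set $\mathcal X$ of *anchors*, beginning with $s_0$. Each anchor comes with a control that reaches it before time $T$.

The learner replays this control $d_a+1$ times, continuing with the constant actions $0,e_1,\dots,e_{d_a}$. The right derivatives of these trajectories reveal every $V_i$ at the anchor, and the reward there is observed directly. By Lemma A.2 the $V_i$ have a known Lipschitz constant on $\mathcal S$. The learner forms a model by extending the observed values of $V_i$ and $f_r$ with the same Lipschitz constants.

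Extend the true fields as in Lemma A.2. At distance $r$ from $\mathcal X$, the model and true fields differ by at most $Cr$. Grönwall's inequality gives a constant $C_3$ with the following property. For any control, if either the true or the model trajectory stays within $r$ of $\mathcal X$, then the two stay within $C_3r$ of each other.

Fix $h=\varepsilon/C$ with $C$ large. There are two cases.

- Suppose some control takes the model trajectory further than $(C_3+1)h$ from $\mathcal X$. Its true trajectory must then go further than $h$ from $\mathcal X$, and by continuity it does so before time $T$. The learner runs this control and adds such a point as an anchor.
- Otherwise, all model trajectories stay within $(C_3+1)h$ of $\mathcal X$. The model and true returns of every control then differ by at most $T(C_3+2)(C_3+1)h\le\varepsilon/4$. The learner outputs a control that is $\varepsilon/2$-optimal in the model, and this control is $\varepsilon$-optimal.

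The anchors are reachable and pairwise more than $h$ apart. Their number is therefore at most the size of the set $\mathcal C$ in Theorem 2 at resolution $h/2$. Each anchor costs at most $d_a+2$ episodes, so $\log\log N^*(\varepsilon)\le\Lambda(\varepsilon)+C\log\Lambda(\varepsilon)$.

**Lower bound.** Apply Theorem 3 to the free environment with horizon $T/2$, resolution $r$, and $d_s\ge e^{\Lambda(r)}$. Choosing points greedily gives $N_0\ge\exp\exp(\Lambda(r)-C\sqrt{\Lambda(r)})$ states that are reachable at time $T/2$ and pairwise more than $r$ apart.

Continue each with zero action on $[T/2,T]$, obtaining curves $\Gamma_1,\dots,\Gamma_{N_0}$. By Grönwall's inequality in reverse time, they are $r/C$ apart at equal times.

On reachable states the coordinate on $X_\emptyset$ is at least $1/C$, so time is a $C$-Lipschitz function of the state. Speeds are also bounded by $C$. It follows that the curves are at least $3cr$ apart as sets, for a constant $c>0$.

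Consider the 1-Lipschitz rewards

$$f^{(l)}(s)=\max\{0,\ cr-\operatorname{dist}(s,\Gamma_l)\},\qquad r=4\varepsilon/(cT).$$

Under $f^{(l)}$ the optimal return is at least $2\varepsilon$, and no return exceeds $4\varepsilon$. An $\varepsilon$-optimal policy must therefore enter the tube $\{f^{(l)}>0\}$ with probability at least $1/4$.

Run a successful learner for its $N^*$ episodes, and then run its output once. For every $l$, this experiment enters tube $l$ with probability at least $1/6$ when the reward is $f^{(l)}$. Until the first entry all observed rewards are zero, so the same holds when the reward is identically zero.

The tubes are $cr$ apart and trajectories have length at most $C$. One episode therefore meets at most $C/\varepsilon$ tubes. Summing over $l$ gives

$$(N^*+1)\,C/\varepsilon\ge N_0/6.$$

Hence $\log\log N^*(\varepsilon)\ge\Lambda(\varepsilon)-C\sqrt{\Lambda(\varepsilon)}$, which completes the proof of Theorem 4. ∎

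## G Related Work

The question studied here, and the idea of approaching it through a series expansion of the flow, come from Tiwari et al. (2025). Our proofs do not use their theorem.

In control theory, Shirikyan (2008) bounds the entropy of attainable sets of the Euler equations under bounded finite-dimensional forcing by $O(\varepsilon^{-1}\log\varepsilon^{-1})$. His argument covers the set of integrated controls and needs no analyticity. Zuyev et al. (2024) bound linear widths of reachable sets of infinite-dimensional bilinear systems in terms of widths of the control set. For diffusions, coding an entire path requires order $\varepsilon^{-2}$ bits (Dereich, 2008). Theorem 2 shows that under analyticity a single state needs far less information than the signal that produced it.

The expansion in Appendix A is classical (Kloeden & Platen, 1992). Balancing the order of a scheme against its step size is a known source of costs of the form $\exp(O(\sqrt{\log(1/\varepsilon)}))$, for example in Hamiltonian simulation (Berry et al., 2007). In our setting a single step size gives an exponent too large by a factor of $\sqrt2$. The multiscale encoding removes this loss. Its recursion is modelled on the extension theorem of Lyons (1998), in which low-order data at fine scales determine high-order data at coarse scales.

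Nondegeneracy of signatures at a fixed truncation level is well understood. It underlies ball–box estimates (Nagel et al., 1985), volume bounds in Carnot groups (Tashiro, 2022), and density estimates (Baudoin et al., 2019; Geng et al., 2020). Our lower bound needs the sharp dependence on the level as it tends to infinity, which to our knowledge those results do not provide. Applying the Carbery–Wright inequality to a Malliavin determinant is an idea we take from Nourdin et al. (2013). The tree construction and the integrality argument of Appendices C and D supply the size of that determinant.
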